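# Convergence and scaling limits of the parallel full approximation scheme in space and time for wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel full approximation scheme in space and time (PFASST) is known to converge in the stiff limit when the spatial matrix and the number of time-steps are fixed. For wave equations, however, spatial coarsening is regarded as an obstacle to fast convergence. We analyze two-level PFASST with $M$ Radau nodes, one LU sweep per iteration, and a Galerkin coarse level in space whose collocation problem is solved exactly. Consider the wave equation with finite elements of degree $p$, under the usual elliptic regularity, and let the coarse CFL number $\tilde\mu$ be large enough. For $p<M$ we show that $L$ time-steps need $O(1+L/L_*)$ iterations for a fixed reduction of a scaled residual, where $L_*=\tilde\mu^{4Mp/(2M-2p-1)}$. The bound depends neither on the fine mesh nor on the smoothness of the data. For periodic splines and small steps it is attained in the worst case. For $p\ge M$ the count is independent of $L$. Convergence for $L\ll L_*$ extends to semilinear problems such as the sine-Gordon equation on bounded time intervals. With linear elements, three nodes and balanced errors in space and time, all steps of a fixed interval can therefore be computed concurrently in a bounded number of iterations. In a standard cost model, the speedup is then proportional to $L$.

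## 1. Introduction

Once a spatial decomposition has used up its parallelism, the loop over the time-steps becomes the bottleneck of a simulation. Parareal [16] and the parallel full approximation scheme in space and time (PFASST) [6] break this loop by iterating on many steps at once, while a cheap coarse level carries information forward in serial. Their speedup depends on how few iterations are needed and on how cheap the coarse level can be made. For wave propagation these two demands conflict. The survey [9] describes this difficulty, as well as alternatives such as diagonalization in time.

Most of what is known concerns Parareal. Ruprecht [17] traced its poor behavior for waves to phase errors of the coarse level, and observed that numerical diffusion on the fine level helps. Southworth's bounds [19] weigh the difference of the two propagators against the damping per step. Bal [2] proved convergence at the price of regularity in each iteration; see [15] for recent low-regularity results on Schrödinger equations. For spatial coarsening, Angel, Götschel and Ruprecht [1] proved a lower bound which, for normal matrices, excludes contraction in the Euclidean norm unless some modes are damped. They also warned that damping may simply make the fine mesh superfluous.

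For PFASST, Bolten, Moser and Speck derived a multigrid formulation [3] and used it for the first convergence proofs [4]. In the stiff limit they showed convergence with the LU trick, provided that each iteration contains at least $M$ sweeps, where $M$ is the number of collocation nodes. Their constants depend on the number of time-steps and on the inverse of the spatial matrix, so the result is not uniform under mesh refinement. They also showed that the iteration degenerates when a fixed interval is cut into more and more steps on a fixed mesh. Growing time intervals and the prediction of parallel performance were left open. Later work covers the scalar test equation [8] and multi-level spectral deferred corrections with small steps [14].

In this paper we take up these questions for wave equations. We use one fine sweep per iteration and coarsen in space only. The coarse operator is of Galerkin type, and the coarse collocation problem is solved accurately rather than by a single sweep. For elements of degree $p$, a coarse mesh size $\tilde h\le\Delta t$ and $L$ time-steps, convergence is governed by
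$$
\delta=\frac1{\tilde\mu}+\frac1{\tilde\mu^{2p}}\sum_{j=1}^{L}j^{-\frac{2p+1}{2M}},\qquad \tilde\mu=\frac{\Delta t}{\tilde h}.
$$
If $\delta$ is small, every $M$ iterations reduce a scaled residual by a factor $O(\delta)$, whatever the fine mesh (Theorem 1). The same rate holds on bounded intervals for semilinear problems whose nonlinearity has a bounded, Lipschitz continuous derivative (Theorem 2). For $p<M$ and large $\tilde\mu$, the number of iterations is $O(1+L/L_*)$ with an explicit critical number of steps $L_*$ (Theorem 3). A periodic model problem shows that this cannot be improved (Theorem 4). If the order in time is sufficiently high compared with the order in space, the speedup is linear in $L$ (Corollary 1). We are not aware of earlier results of this kind for PFASST.

The form of $\delta$ has a simple explanation. A wave that turns by a small angle $\theta$ per step survives about $\theta^{-2M}$ Radau steps. In each of them the coarse level makes a phase error of about $\theta(\theta/\tilde\mu)^{2p}$, which is the pollution term known from the Helmholtz equation [13]. The second term of $\delta$ measures the phase error that can accumulate. The proofs use no smoothing property in the multigrid sense and no damping parameter. They follow the error modulo the coarse space, a viewpoint familiar from symmetric two-grid theory [7].

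## 2. PFASST as a two-grid method

We consider
$$
u_t=Su,\qquad u(0)=u_0,
$$
in $X=\mathbb C^N$ with a given inner product. The matrix $S$ is invertible and dissipative, that is, $\operatorname{Re}\langle Su,u\rangle\le0$. It need not be normal. We write $Z=\Delta t\,S$.

### 2.1. Collocation and sweeps

Let $Q$ be the collocation matrix of the $M$ Radau IIA nodes $0<\tau_1<\dots<\tau_M=1$, and let $\mathbf 1=(1,\dots,1)^T$. We put
$$
J(z)=(I-zQ)^{-1},\qquad R(z)=e_M^TJ(z)\mathbf 1 .
$$
The eigenvalues of $Q$ have positive real parts. The stability function $R$ is the $(M-1,M)$ Padé approximant of $e^z$ and satisfies
$$
|R(i\theta)|^2=1-\frac{c_M\,\theta^{2M}}{|\det(I-i\theta Q)|^2},\qquad \theta\in\mathbb R, \tag{1}
$$
with $c_M>0$; see [10, Chapter IV].

A sweep of spectral deferred corrections [5] uses a simpler matrix $Q_\Delta$ in place of $Q$. We assume that the eigenvalues of $Q_\Delta$ have positive real parts and that, for some $\nu\ge1$,
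$$
K_\infty^\nu=0,\qquad\text{where}\quad K_\infty=I-W,\quad W=Q_\Delta^{-1}Q .
$$
The LU trick [12, 21] makes $Q_\Delta$ lower triangular and $W$ unit upper triangular. This factorization exists for every $M$, with a positive diagonal in $Q_\Delta$ [11], so the assumption holds with $\nu=M$. The choice $Q_\Delta=Q$ has $\nu=1$ and turns the iteration below into Parareal with spatial coarsening.

### 2.2. The two-level iteration

The unknowns of $L$ time-steps form a vector $U=(u_{l,m})\in X^{LM}$, which we measure by
$$
\|U\|=\max_{l,m}\|u_{l,m}\|.
$$
We suppress Kronecker products with identities. Thus $M\times M$ matrices act on the node index, operators on $X$ act on each entry, and the two kinds commute. Let $(HU)_{l,m}=u_{l-1,M}$ for $l>1$ and $(HU)_{1,m}=0$. The composite collocation problem is
$$
CU^*=F,\qquad C=C(Z),\qquad C(z)=I-zQ-H .
$$
The right-hand side $F$ contains the initial value and possible source terms.

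We identify the coarse level with a subspace $\tilde X\subset X$. Restriction followed by interpolation is assumed to be a projection $\Pi$ onto $\tilde X$. The coarse operator is $\tilde S=\Pi S|_{\tilde X}$, which we assume to be dissipative and invertible.

With $\hat P=I-Q_\Delta Z$, one iteration takes $V^k$ to $U^k$ and then to $V^{k+1}$:
$$
U^k-V^k\in\tilde X^{LM},\qquad \Pi(F-CU^k)=0, \tag{2}
$$
$$
V^{k+1}=U^k+\hat P^{-1}(F-CU^k). \tag{3}
$$
Equation (2) is a collocation problem for $\tilde S$. It has a unique solution, which is computed in serial. Equation (3) is one sweep on all steps in parallel. This is the scheme of [4] with $Q$ in place of $Q_\Delta$ on the coarse level and with the same nodes on both levels. For $V^0=0$, the iterate $U^0$ is the coarse prediction.

### 2.3. The reduced iteration matrix

The coarse-grid correction of the stationary problem is
$$
G=I-\tilde S^{-1}\Pi S .
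$$
It is a projection with kernel $\tilde X$ and range $\ker(\Pi S)$. Let $Y=(GX)^{LM}$ and $\Phi(z)=-zC(z)^{-1}Q$, and define two operators on $Y$ by
$$
B=G\,\Phi(Z)|_Y,\qquad D=G\hat P^{-1}|_Y .
$$
We follow the iteration through the *scaled residual*
$$
y^k=(QZ)^{-1}(F-CU^k).
$$

**Lemma 1.** *The operator $B$ is invertible, $y^k\in Y$, and $U^k-U^*=\Phi(Z)y^k$. Moreover, $y^0=B^{-1}G(V^0-U^*)$ and $y^{k+1}=Ky^k$, where*
$$
K=I-B^{-1}(I-D)W=K_\infty+B^{-1}(B-I+D)W. \tag{4}
$$

*Proof.* By (2) we have $\Pi Zy^k=0$, so $y^k\in Y$. The formula for the error follows from $C(U^k-U^*)=-QZy^k$.

Suppose that $By=0$ for some $y\in Y$. Then $e=\Phi(Z)y$ lies in $\tilde X^{LM}$ and satisfies $\Pi Ce=0$. Hence $e=0$, and so $y=0$.

Since $G$ annihilates coarse corrections, $G(V^k-U^*)=G(U^k-U^*)=By^k$. Finally, $QZ=(I-\hat P)W$ turns (3) into
$$
V^{k+1}-U^k=(\hat P^{-1}-I)Wy^k .
$$
Applying $G$ gives $By^{k+1}-By^k=-(I-D)Wy^k$. ∎

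Our only assumption on the quality of the coarse level concerns the stationary problem.

**Assumption (A).** There are $r\ge\frac12$, $\tilde\mu\ge1$ and $c_0$ such that
$$
\|G\|\le c_0,\qquad \|G(-Z)^{-r}\|\le c_0\tilde\mu^{-r},\qquad \|(-Z)^{-r}G\|\le c_0\tilde\mu^{-r}.
$$

Powers are principal powers. We call $\tilde\mu$ the coarse CFL number, and we verify (A) for finite elements in Section 3.4. From now on (A) is assumed. Unless stated otherwise, $c$, $c'$ and the constants in $O(\cdot)$ are positive and depend only on $M$, $Q_\Delta$, $r$ and $c_0$. We abbreviate
$$
\Sigma_s(L)=\sum_{j=1}^Lj^{-\frac{s}{2M}},
$$
$$
\delta=\delta(L)=\tilde\mu^{-1}+\tilde\mu^{-2r}\,\Sigma_{2r+1}(L),\qquad
\alpha=1+\tilde\mu^{-r}\,\Sigma_{r+1}(L).
$$
Note that $\alpha\le1+L$.

## 3. The stiff limit under mesh refinement

By (4), it suffices to show that $D$ and $B-I$ are small. The matrix $Z$ has small eigenvalues on every mesh, so we cannot expand in $Z^{-1}$. The factors $G$ take over the role of this expansion.

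We use von Neumann's inequality [10, Section IV.11], which extends from rational functions by uniform approximation. Let $\varphi$ be holomorphic in the open left half-plane and near the spectrum of $Z$, and continuous on the closed half-plane including $\infty$. Then $\|\varphi(Z)\|\le\sup_{\theta\in\mathbb R}|\varphi(i\theta)|$.

**Lemma 2.** *Let $f$ be a rational function that is bounded on the left half-plane, and let $\omega(\theta)=\min\{1,|\theta|/\tilde\mu\}$. Then*
$$
\|Gf(Z)G\|\le c\sup_\theta\,\omega(\theta)^{2r}|f(i\theta)|,
$$
$$
\|Gf(Z)\|+\|f(Z)G\|\le c\sup_\theta\,\omega(\theta)^{r}|f(i\theta)| .
$$

*Proof.* Put $x=-z/\tilde\mu$ and $n=\lfloor2r\rfloor+1$, and define
$$
\chi(z)=(1+x)^{1-2n}\sum_{j=0}^{n-1}\binom{2n-1}{j}x^j .
$$
The remaining terms of the binomial formula sum to $1-\chi$. For $\operatorname{Re}x\ge0$ we have $|1+x|\ge\max\{1,|x|\}$, and therefore
$$
|\chi|\le c\min\{1,|x|^{-n}\},\qquad |1-\chi|\le c\min\{1,|x|^n\}.
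$$
Now write
$$
f=(1-\chi)f+x^{-r}\,(x^{2r}\chi f)\,x^{-r}.
$$
On the imaginary axis, both $(1-\chi)f$ and $x^{2r}\chi f$ are bounded by $c\,\omega^{2r}|f|$, and von Neumann's inequality applies to both. By (A), the product of $G$ with $\tilde\mu^r(-Z)^{-r}$, in either order, has norm at most $c_0$. This proves the first estimate. The second follows in the same way from $f=(1-\chi)f+x^{-r}(x^r\chi f)$. ∎

We will apply the lemma to the entries of $M\times M$ blocks. The assumptions on $Q$ and $Q_\Delta$, together with (1), give
$$
\|J(i\theta)\|+\|(I-i\theta Q_\Delta)^{-1}\|\le\frac{c}{1+|\theta|},\qquad
\|I-J(i\theta)\|\le c\min\{1,|\theta|\}, \tag{5}
$$
$$
|R(i\theta)|\le\exp\big(-c'\min\{1,\theta^{2M}\}\big). \tag{6}
$$

### 3.1. The smoother

The sweep enters (4) through its stiff limit $K_\infty$ and through the remainder $D$.

**Lemma 3.** *We have $\|\hat P^{-1}\|\le c$ and $\|D\|\le c/\tilde\mu$. If $r\ge1$, then also*
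$$
\|G\hat P^{-1}\|+\|GJ(Z)\|\le c/\tilde\mu .
$$

*Proof.* Combine (5) with von Neumann's inequality and Lemma 2, using that $\omega(\theta)^s/(1+|\theta|)\le1/\tilde\mu$ for $s\ge1$. ∎

### 3.2. The coarse-grid correction

The matrices $C(z)^{-1}$ and $\Phi(z)$ are lower triangular and block Toeplitz in the step index. Their diagonal blocks are $J$ and $I-J$, respectively. Their blocks on the $j$th subdiagonal are
$$
R^{j-1}\,J\mathbf 1e_M^TJ\qquad\text{and}\qquad R^{j-1}\,J\mathbf 1e_M^T(I-J). \tag{7}
$$
This follows from $C^{-1}=\sum_j(JH)^jJ$ and $-zJQ=I-J$.

**Lemma 4.** *All blocks of $C^{-1}$ have norm at most $c$, and*
$$
\|B-I\|\le c\delta,\qquad \|\Phi(Z)G\|\le c\alpha .
$$
*If $r\ge1$, then $\alpha\|GC^{-1}\|\le cL\delta$.*

*Proof.* The first claim follows from (5)–(7) and von Neumann's inequality.

For $|\theta|\ge1$ and $j\ge1$, the blocks (7) at $z=i\theta$ are bounded by $c|\theta|^{-1}e^{-c'j}$. For $|\theta|\le1$, they are bounded by $ce^{-c'j\theta^{2M}}$ and $c|\theta|e^{-c'j\theta^{2M}}$, respectively. Furthermore,
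$$
\sup_\theta|\theta|^se^{-c'j\theta^{2M}}\le c\,j^{-\frac s{2M}}\qquad\text{for } s\in\{r,\ r+1,\ 2r+1\}.
$$
Lemma 2 thus shows that the blocks of $B$ satisfy
$$
\|B_0-I\|\le\frac c{\tilde\mu},\qquad
\|B_j\|\le c\Big(\tilde\mu^{-1}e^{-c'j}+\tilde\mu^{-2r}j^{-\frac{2r+1}{2M}}\Big),\quad j\ge1. \tag{8}
$$
Summing over $j<L$ gives $\|B-I\|\le c\delta$.

The one-sided estimates of Lemma 2 give in the same way $\|\Phi(Z)G\|\le c\alpha$ and, for $r\ge1$,
$$
\|GC^{-1}\|\le c\big(\tilde\mu^{-1}+\tilde\mu^{-r}\Sigma_r\big).
$$
We multiply the last bound by $\alpha$. Chebyshev's sum inequality yields $\Sigma_r\Sigma_{r+1}\le L\Sigma_{2r+1}$. The other three products are at most $L/\tilde\mu$ each, because $\Sigma_s\le L$. ∎

### 3.3. PFASST

The two estimates combine to give the basic convergence result.

**Theorem 1.** *Under Assumption (A) there is $\delta_0>0$, depending only on $M$, $Q_\Delta$, $r$ and $c_0$, with the following property. If $\delta\le\delta_0$, then the iteration (2)–(3) converges for every $F$ and $V^0$, and*
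$$
\|K^k\|\le c\,(c\delta)^{\lfloor k/\nu\rfloor},\qquad
\|U^k-U^*\|\le c\,\alpha\,(c\delta)^{\lfloor k/\nu\rfloor}\,\|V^0-U^*\| .
$$

*Proof.* For small $\delta$, Lemma 4 gives $\|B^{-1}\|\le2$. By (4) and Lemmas 3 and 4, we then have $K=K_\infty+O(\delta)$. Hence $\|K^j\|\le c$ for $j<\nu$, and
$$
K^\nu=K_\infty^\nu+O(\delta)=O(\delta).
$$
This proves the first bound. The second follows from $U^k-U^*=\Phi(Z)K^kB^{-1}G(V^0-U^*)$ and Lemma 4. ∎

Thus $M$ consecutive sweeps are not needed. Coarse corrections may be placed between the sweeps, because modulo $\tilde X$ they leave the nilpotent part of the sweep intact.

### 3.4. The approximation property for finite elements

Let $a(\cdot,\cdot)$ be a Hermitian coercive form on a Hilbert space $\mathcal V$ that is densely embedded in $L^2(\Omega)$, or in its mean-zero subspace. Denote its norm by $\|\cdot\|_a$ and the associated operator by $\mathcal A$. Let $\tilde{\mathcal V}\subset\mathcal V_h\subset\mathcal V$ be finite-dimensional, and assume that
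$$
\inf_{v\in\tilde{\mathcal V}}\|u-v\|_a\le(c_a\tilde h)^j\|\mathcal A^{j/2}u\|_a,\qquad j=1,\dots,p, \tag{9}
$$
whenever the right-hand side is finite.

This is the standard estimate for elements of degree $p$ under elliptic regularity. On shape-regular meshes it holds with $p=1$ for Dirichlet problems on convex polytopes with Lipschitz coefficients. It holds for every $p$ on a torus with smooth coefficients. Nothing is required of the fine space except that it contains the coarse one.

Let $A_h$ be the Galerkin operator on $\mathcal V_h$. The wave equation $u_{tt}+\mathcal Au=0$ corresponds to
$$
X=\mathcal V_h\times\mathcal V_h,\qquad \|(u,v)\|^2=\|u\|_a^2+\|v\|_{L^2}^2,\qquad S(u,v)=(v,-A_hu).
$$
The Schrödinger equation corresponds to $X=\mathcal V_h$ with the norm $\|\cdot\|_a$ and $S=-iA_h$. In both cases $\Pi$ applies the $L^2$-projection $\tilde{\mathcal P}$ onto $\tilde{\mathcal V}$ to each component. Then $\tilde S$ is the usual coarse discretization, and both $S$ and $\tilde S$ are skew-Hermitian and invertible.

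**Lemma 5.** *Assume (9). Then $G$ is an orthogonal projection, and (A) holds with*

- *$r=p$ and $\tilde\mu=\Delta t/\tilde h$ for the wave equation,*
- *$r=p/2$ and $\tilde\mu=\Delta t/\tilde h^2$ for the Schrödinger equation,*

*provided that $\tilde\mu\ge1$. The constant $c_0$ depends only on $c_a$ and $p$.*

*Proof.* We use discrete negative norms, as in [20]. Let $\mathcal R_h$ and $\tilde{\mathcal R}$ be the Ritz projections onto $\mathcal V_h$ and $\tilde{\mathcal V}$. The definition of $G$ gives $G=(I-\tilde{\mathcal R},\,I-\tilde{\mathcal P})$ for the wave equation and $G=I-\tilde{\mathcal R}$ for the Schrödinger equation. Both are orthogonal projections.

The operator $\mathcal T=\mathcal A^{-1}$ is self-adjoint with respect to $a$, and $A_h^{-1}=\mathcal R_h\mathcal T$ on $\mathcal V_h$. Let $E_1,E_2\in\{I-\tilde{\mathcal R},\,I-\mathcal R_h\}$. Since $\tilde{\mathcal V}\subset\mathcal V_h$, estimate (9) and its adjoint give
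$$
\|E_1\mathcal T^jE_2\|_a\le(c_a\tilde h)^{2j},\qquad j\le p.
$$
Take $u\in\mathcal V_h$ with $\tilde{\mathcal R}u=0$. Then
$$
\|A_h^{-j/2}u\|_a^2=a(\mathcal T\mathcal R_h\mathcal T\cdots\mathcal R_h\mathcal Tu,\,u),
$$
with $j$ factors $\mathcal T$. Replace each $\mathcal R_h$ by $I-(I-\mathcal R_h)$ and expand. Each of the $2^{j-1}$ terms is a product of factors $E_1\mathcal T^iE_2$ whose exponents sum to $j$. Hence
$$
\|A_h^{-j/2}u\|_a\le c\tilde h^j\|u\|_a,\qquad j=0,\dots,p. \tag{10}
$$

Next take $v\in\mathcal V_h$ with $\tilde{\mathcal P}v=0$. Then $u=A_h^{-1}v$ satisfies $\tilde{\mathcal R}u=0$. By (10),
$$
\|u\|_a^2\le\|v\|_{L^2}\|A_h^{-1/2}u\|_a\le c\tilde h\|v\|_{L^2}\|u\|_a ,
$$
and therefore
$$
\|A_h^{-p/2}v\|_{L^2}=\|A_h^{-(p-1)/2}u\|_a\le c\tilde h^p\|v\|_{L^2}.
$$

In both examples, $(-S)^{-r}$ equals $A_h^{-p/2}$, acting on each component, times a commuting unitary matrix. Thus $\|(-S)^{-r}G\|\le c\tilde h^p$. Taking adjoints gives the same bound for $G(-S)^{-r}$. ∎

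The two factors $G$ in $B$ double the order $p$, as in the Aubin–Nitsche argument. Theorem 4 will show that the resulting order is the correct one.

## 4. Semilinear problems

We now consider $u_t=Su+g(u)$ on $[0,T]$, with $T=L\Delta t$. The space $X$ may be real, in which case (A) refers to its complexification. We assume that $g$ is differentiable over the reals and that, for all $u,v\in X$,
$$
\|u_0\|\le\ell,\quad\|g(0)\|\le\ell,\quad\|g'(u)\|\le\ell,\quad\|g'(u)-g'(v)\|\le\ell\|u-v\|. \tag{11}
$$
The collocation problem is $\mathcal C(U^*)=F$ with $\mathcal C(U)=CU-\Delta t\,Qg(U)$. Here $F$ equals $u_0$ at the nodes of the first step and is zero elsewhere.

The coarse step of the full approximation scheme determines $U^k\in V^k+\tilde X^{LM}$ from
$$
\Pi\big[\mathcal C(\Pi U^k)-\mathcal C(\Pi V^k)+\mathcal C(V^k)-F\big]=d^k,\qquad
\|d^k\|\le\frac\delta L\,\|U^k-V^k\|. \tag{12}
$$
The unknown is the coarse vector $\Pi U^k$. The defect $d^k$ allows the coarse solver to stop early. The sweep is
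$$
\hat P(V^{k+1}-U^k)-\Delta t\,Q_E\big(g(V^{k+1})-g(U^k)\big)=F-\mathcal C(U^k), \tag{13}
$$
where $Q_E$ is any fixed matrix. This includes implicit and semi-implicit sweeps.

**Theorem 2.** *Assume (A) with $r\ge1$, as well as $\|\Pi\|\le c_0$, (11) and $T\le T_0$. Let all constants depend also on $\ell$, $T_0$ and $Q_E$. If $\Delta t$ and $\delta$ are small enough, then the iteration (12)–(13) with $V^0=0$ is well defined and converges, with*
$$
\|U^k-U^*\|\le c\,\alpha\,(c\delta)^{1+\lfloor k/\nu\rfloor}.
$$

*Proof.* The operators $J(Z)$, $J(\Delta t\tilde S)$ and $\hat P^{-1}$ are bounded by $c$. For small $\Delta t$, all implicit equations can therefore be solved step by step by contraction.

*The solution.* We have $U^*=C^{-1}F+\Delta t\,C^{-1}Qg(U^*)$. The blocks of $C^{-1}$ are bounded, so Gronwall's lemma gives $\|U^*\|\le c$. From $U^*=J(Z)\big(HU^*+F+\Delta t\,Qg(U^*)\big)$ and Lemma 3 we obtain
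$$
\|GU^*\|\le c/\tilde\mu\le c\delta. \tag{14}
$$

*Residual and error.* Put $\zeta^k=\Pi(\mathcal C(U^k)-F)$ and define $y^k\in Y$ by
$$
\mathcal C(U^k)-F=-QZy^k+\zeta^k .
$$
We measure the state by $m_k=\|y^k\|+n_k$, where $n_k=L\|\zeta^k\|/\alpha$. The error $e^k=U^k-U^*$ satisfies
$$
e^k=\Phi(Z)y^k+C^{-1}\big[\zeta^k+\Delta t\,Q\big(g(U^k)-g(U^*)\big)\big].
$$
Lemma 4 and Gronwall's lemma give the first of the following two estimates:
$$
\|e^k\|\le c\alpha m_k,\qquad Ge^k=y^k+O(\delta m_k). \tag{15}
$$
For the second, note that the square bracket is then $O(\alpha m_k/L)$, and use $\|B-I\|\le c\delta$ and $\alpha\|GC^{-1}\|\le cL\delta$.

*The sweep.* Equation (13) can be written as
$$
V^{k+1}-U^k=(\hat P^{-1}-I)Wy^k+\hat P^{-1}\big[\Delta t\,Q_E\big(g(V^{k+1})-g(U^k)\big)-\zeta^k\big].
$$
Since $\|\zeta^k\|\le2n_k$, this gives $\|V^{k+1}-U^k\|\le cm_k$ for small $\Delta t$. Applying $G$ and using Lemma 3 and (15), we find
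$$
G(V^{k+1}-U^*)=K_\infty y^k+O(\delta m_k),\qquad\|V^{k+1}-U^*\|\le c\alpha m_k. \tag{16}
$$

*The coarse step.* Because $U^k-V^k=\Pi U^k-\Pi V^k$, equation (12) gives
$$
\zeta^k=d^k-\Delta t\,Q\Pi\big[g(U^k)-g(V^k)-g(\Pi U^k)+g(\Pi V^k)\big].
$$
By the Lipschitz continuity of $g'$, the bracket has norm at most $\ell\|(I-\Pi)V^k\|\,\|U^k-V^k\|$. As $I-\Pi=(I-\Pi)G$, it follows that
$$
n_k\le c\big(\delta+\|GV^k\|\big)\,\|U^k-V^k\|/\alpha. \tag{17}
$$
By (14)–(16), we have $\|GV^{k+1}\|\le c(\delta+m_k)$ and $\|U^{k+1}-V^{k+1}\|\le c\alpha(m_k+m_{k+1})$. Also, $Ge^{k+1}=G(V^{k+1}-U^*)$. Thus (15)–(17) imply
$$
\|y^{k+1}-K_\infty y^k\|+n_{k+1}\le c(\delta+m_k)(m_k+m_{k+1}).
$$
If $\delta+m_k$ is small enough, we can absorb $m_{k+1}$ and obtain
$$
m_{k+1}\le cm_k,\qquad\|y^{k+1}-K_\infty y^k\|+n_{k+1}\le c(\delta+m_k)m_k. \tag{18}
$$

*Induction.* For $V^0=0$ we have $\|U^0\|\le c(1+\alpha m_0)$, so (17) gives $n_0\le c\delta(1+m_0)$. From (15) we get $y^0=-GU^*+O(\delta m_0)$. With (14), this shows $m_0\le c\delta$.

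Suppose that $m_k\le m_0$. We apply (18) $\nu$ times and use $K_\infty^\nu=0$. For small $\delta$, this gives $m_{k+j}\le cm_k$ for $j<\nu$, and $m_{k+\nu}\le c\delta m_k\le m_0$. Hence $m_k\le(c\delta)^{1+\lfloor k/\nu\rfloor}$ for all $k$, and (15) completes the proof. ∎

An example is the sine-Gordon equation $u_{tt}+\mathcal Au+\sin u=0$ with Dirichlet conditions in dimension $d\le3$, discretized as in Section 3.4. Here $g(u,v)=(0,-\mathcal P_h\sin u)$, where $\mathcal P_h$ is the $L^2$-projection onto $\mathcal V_h$. Condition (11) follows from $H^1\subset L^4$. The bound on $\Pi$ is the $H^1$-stability of $\tilde{\mathcal P}$, which holds on quasi-uniform coarse meshes. The initial data need only have bounded energy.

## 5. Many time-steps

We first fix the discretization and let the time interval grow. Afterwards we fix the interval and refine in space and time together.

### 5.1. Growing time interval

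For $2r+1<2M$ we define
$$
\kappa=1-\frac{2r+1}{2M},\qquad L_*=\tilde\mu^{2r/\kappa}=\tilde\mu^{\frac{4Mr}{2M-2r-1}} .
$$
Then $\delta(L)\le\tilde\mu^{-1}+c(L/L_*)^\kappa$. For the wave equation with linear elements and three nodes, $L_*=\tilde\mu^4$.

**Theorem 3.** *Assume (A), and let $\tilde\mu$ exceed a constant that depends only on $M$, $Q_\Delta$, $r$ and $c_0$. Then, for all $L$ and $k$,*
$$
\|K^k\|\le c\,(c/\tilde\mu)^{\lfloor k/\nu\rfloor}\qquad\text{if }2r+1>2M,
$$
$$
\|K^k\|\le c\,e^{cL/L_*}\,2^{-\lfloor k/\nu\rfloor}\qquad\text{if }2r+1<2M.
$$

*Proof.* In the first case $\Sigma_{2r+1}(L)$ is bounded, and Theorem 1 applies.

In the second case, fix an integer $\Lambda\ge1$ and use the norm $\max_{l,m}e^{-l/\Lambda}\|u_{l,m}\|$. This leaves the bounds for block diagonal operators unchanged, and it multiplies the $j$th block in (8) by $e^{-j/\Lambda}$. Every nonnegative, nonincreasing sequence $(a_j)$ satisfies
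$$
\sum_{j\ge1}e^{-j/\Lambda}a_j\le2\sum_{j=1}^\Lambda a_j .
$$
In the weighted norm we therefore have $\|B-I\|\le c\delta(\Lambda)$ for all $L$.

Choose $\Lambda=\lfloor\varepsilon L_*\rfloor$ with a small constant $\varepsilon$. For large $\tilde\mu$, the proof of Theorem 1 gives $\|K^\nu\|\le\frac12$ in the weighted norm. Returning to the original norm costs a factor $e^{L/\Lambda}$. ∎

Hence $O(1+L/L_*)$ iterations reduce the scaled residual by any fixed factor. We now show that this many iterations can be necessary, for every sweep admitted in Section 2.1.

**Theorem 4.** *Consider $u_{tt}=u_{xx}$ for $1$-periodic functions of mean zero. Discretize with $C^{p-1}$ splines of degree $p$, where $1\le p<M$, on uniform meshes with $\tilde h/h\in\{2,3,\dots\}$. There are $c_1,\mu_0>0$, depending only on $M$, $p$ and $Q_\Delta$, with the following property. If $\tilde\mu\ge\mu_0$ and $\Delta t\le c_1L_*^{-1/(2M)}$, then for every $L$ there is an initial guess with $\|y^0\|=1$ such that*
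$$
\|y^k\|\ge2^k-1,\qquad\|U^k-U^*\|\ge c_1(2^k-1)\|V^0-U^*\|
$$
*for all $1\le k\le c_1L/L_*$.*

*Proof.* The splines satisfy (9), so Lemma 5 applies with $r=p$.

*Step 1: an invariant subspace.* For $\xi\in2\pi\mathbb Z$ that is not a multiple of $2\pi/h$, let
$$
f_\xi(x)=\sum_{j\in\mathbb Z}(\xi+2\pi j/h)^{-p-1}e^{i(\xi+2\pi j/h)x}.
$$
For $\xi$ modulo $2\pi/h$, these functions form a basis of $\mathcal V_h$. Their Fourier supports are disjoint, so they are eigenfunctions of $A_h$. Define $\tilde f_\xi$ in the same way with $\tilde h$.

Fix $0<\xi\le\pi/\tilde h$. Let $X^\xi\subset X$ consist of the pairs with Fourier support in $\xi+(2\pi/\tilde h)\mathbb Z$. This space is invariant under $S$, $\Pi$ and $G$, and its coarse components are multiples of $\tilde f_\xi$.

We have $\|f_\xi\|_a^2\le4\xi^{-2p}$, so the Rayleigh quotient of $f_\xi$ lies in $[\xi^2,4\xi^2]$. All other basis functions with this Fourier support contain only frequencies of modulus at least $\pi/\tilde h$. On $X^\xi$, the skew-Hermitian matrix $Z$ therefore has two eigenvalues $\pm i\theta$ with $\xi\Delta t\le\theta\le2\xi\Delta t$. All its other eigenvalues have modulus at least $\pi\tilde\mu$.

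Let $\phi_\pm$ be unit eigenvectors for $\pm i\theta$, and put $s=\|G\phi_+\|^2=\|G\phi_-\|^2$. We claim that
$$
s\asymp(\theta/\tilde\mu)^{2p}.
$$
The upper bound is (A). For the lower bound, compare Fourier coefficients at $\xi$ and at $\xi-2\pi/\tilde h$, where $f_\xi$ has coefficient zero. For every $t\in\mathbb C$ this gives
$$
\|f_\xi-t\tilde f_\xi\|_a^2\ge\big(|1-t|^2+|t|^2\big)(2\pi/\tilde h)^{-2p}\ge\tfrac12(2\pi/\tilde h)^{-2p}.
$$
Half of the energy of $\phi_\pm$ lies in its first component, which is a multiple of $f_\xi$. The claim follows.

For a small constant $\varepsilon$, choose $\xi$ with $\varepsilon\le\xi\Delta t\,L_*^{1/(2M)}\le2\varepsilon$. This is possible if $2\pi c_1\le\varepsilon$. Put $R_\pm=R(\pm i\theta)$, $\gamma=1-|R_\pm|$ and $\eta=\theta s/\gamma$. By (1) and the definition of $L_*$,
$$
\gamma\asymp\varepsilon^{2M}/L_*,\qquad\eta\asymp\varepsilon^{-(2M-2p-1)},
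$$
with constants independent of $\varepsilon$. We fix $\varepsilon$ so small that $\eta\ge4^{M+1}$. Below, $o(1)$ refers to $\tilde\mu\to\infty$ and is uniform in the remaining parameters. In this limit $\theta$, $s$ and $\gamma/\theta$ tend to zero, while $\eta$ stays bounded.

*Step 2: the symbol.* On $X^\xi$, the block Toeplitz matrices $B$ and $K$ are truncations of power series $B(w)=\sum_jB_jw^j$ and $K(w)$. Their coefficients act on $\mathbb C^M\otimes GX^\xi$. We work in the Banach algebra of such series with the norm $\|B\|_*=\sum_j\|B_j\|$.

By (5)–(7), the large eigenvalues of $Z$ contribute $O(1/\tilde\mu)$ to $B-I$. For the two small ones, let $q^T=e_M^TQ$, so that $q^T\mathbf 1=1$. Then
$$
J\mathbf 1e_M^T(I-J)=\mp i\theta\,\mathbf 1q^T+O(\theta^2)\qquad\text{at }z=\pm i\theta .
$$
Moreover, $G\phi_\pm\phi_\pm^*G=sE_\pm$, where $E_\pm$ is the orthogonal projection onto the span of $G\phi_\pm$. The matrices $\Omega_\pm=\mathbf 1q^T\otimes E_\pm$ are projections. Since $s+s\theta^2/\gamma=o(1)$, we obtain
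$$
B=I+\psi_+\Omega_++\psi_-\Omega_-+o(1),\qquad\psi_\pm(w)=\frac{\mp i\theta s\,w}{1-wR_\pm}.
$$
We have $\|\psi_\pm\|_*=\eta$ and $|R_+-R_-|\ge\theta$. Partial fractions then give $\|\psi_+\psi_-\|_*\le2s\eta=o(1)$. Hence
$$
B=(I+\psi_+\Omega_+)(I+\psi_-\Omega_-)+o(1).
$$
The two factors have the inverses $I-\beta_\pm\Omega_\pm$, where
$$
\beta_\pm=\frac{\psi_\pm}{1+\psi_\pm}=\frac{\mp i\theta s\,w}{1-w\tilde R_\pm},\qquad\tilde R_\pm=R_\pm\pm i\theta s .
$$
Since $\operatorname{Im}R_\pm=O(\theta)$, we have $|\tilde R_\pm|=|R_\pm|+O(\theta^2s)=1-\gamma(1+o(1))$. Thus $\|\beta_\pm\|_*\le2\eta$. With (4) and $D=o(1)$, it follows that $B$, $B^{-1}$ and $K$ are bounded in $\|\cdot\|_*$, and that
$$
K=I-(I-\beta_-\Omega_-)(I-\beta_+\Omega_+)W+o(1).
$$

*Step 3: a large eigenvalue.* Let $w_0=(1-2\gamma)/\tilde R_+$. For large $\tilde\mu$ we have $|w_0|\le e^{-\gamma/2}$ and $|1-w_0\tilde R_-|\ge\theta/2$. Hence $\beta_-(w_0)=o(1)$, whereas $\beta=\beta_+(w_0)$ has modulus $\frac\eta2(1+o(1))$.

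Up to $o(1)$, the matrix $K(w_0)$ is therefore the orthogonal direct sum of copies of $K_\infty$ and of
$$
K_1=I-(I-\beta\mathbf 1q^T)W .
$$
Since $K_\infty$ is nilpotent, $\det W=1$, and so $\det(I-K_1)=1-\beta$. The spectral radius of $K_1$ thus satisfies $(1+\rho(K_1))^M\ge|\beta|-1>4^M$. This means $\rho(K_1)>3$.

Choose a circle about the origin, with radius in $[2,3]$, whose distance from the eigenvalues of $K_1$ is at least $1/(2M+2)$. By Cramer's rule, the resolvents of $K_1$ and $K_\infty$ are uniformly bounded on this circle. A perturbation of size $o(1)$ cannot move eigenvalues across it. Hence $K(w_0)v=\sigma v$ for some $|\sigma|>2$ and some $v$ with $\|v\|=1$.

*Step 4: finitely many steps.* Put $x_l=w_0^{L-l}v$ for all integers $l\le L$. Convolution with the coefficients of $K$ maps $x$ to $\sigma x$. Let $y^0=(x_1,\dots,x_L)$, so that $\|y^0\|=1$. The omitted part of $x$ has norm $|w_0|^L$. The last block of $K^ky^0$ therefore gives
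$$
\|K^ky^0\|\ge2^k-c^k e^{-\gamma L/2}.
$$
Since $\gamma\asymp1/L_*$, the last term is at most $1$ for $k\le c_1L/L_*$ if $c_1$ is small enough.

By Lemma 1, the initial guess $V^0=U^*+By^0$ produces this $y^0$, and its error is bounded by $c$. Finally, $\|U^k-U^*\|\ge\|By^k\|\ge c'\|y^k\|$. ∎

For this model problem, the worst-case number of iterations is thus of exact order $1+L/L_*$. Increasing the number of parallel steps far beyond $L_*$ increases the iteration count in proportion and brings no further worst-case speedup.

### 5.2. Fixed time interval

Now let $T$ be fixed and $L=T/\Delta t$, and consider dimension $d$. The dispersion errors in space and time have orders $h^{2p}$ and $\Delta t^{2M-1}$. They are balanced if
$$
h\asymp\Delta t^{\frac{2M-1}{2p}}. \tag{19}
$$
For $p<M$, the CFL number of a balanced discretization tends to infinity.

We use the following cost model, which presumes spatial solvers of optimal complexity. A serial time-step costs at least a multiple of $h^{-d}$. The fine-level work of one iteration on one step, including transfers and communication, costs $O(h^{-d})$. A coarse step costs $O(\tilde h^{-d})$, up to logarithmic factors.

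**Corollary 1.** *Consider the wave equation under (9), or the sine-Gordon equation as in Section 4, with initial data of bounded energy and $V^0=0$. Let $p<M$, assume (19), and let $\tilde h\asymp\Delta t^\lambda$ with*
$$
\frac{(2p+1)(2M-1)}{4pM}<\lambda<\frac{2M-1}{2p}-\frac1d. \tag{20}
$$
*For every $q>0$ and all sufficiently small $\Delta t$, a number of iterations independent of $\Delta t$ achieves $\|U^k-U^*\|\le\Delta t^q$. In the cost model above, the speedup over serial time-stepping on $L$ processors is at least $cL$, with $c>0$ independent of $\Delta t$.*

*Proof.* The lower bound in (20) equals $1+\kappa/(2p)$. Since $\tilde\mu\asymp\Delta t^{1-\lambda}$, we get $\delta=O(\Delta t^\varepsilon)$ with
$$
\varepsilon=\min\{\lambda-1,\ 2p(\lambda-1)-\kappa\}>0 .
$$
As $\alpha\le1+L$, Theorem 1 or Theorem 2 gives the first claim.

By the upper bound in (20), $L\tilde h^{-d}$ is smaller than $h^{-d}$ by a power of $\Delta t$. The parallel run therefore takes time $O(h^{-d})$. The serial run takes at least a multiple of $Lh^{-d}$. ∎

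For any $p$ and $d$, the range (20) is nonempty once $M$ is large enough. For linear elements and three nodes it reads
$$
\frac54<\lambda<\frac52-\frac1d ,
$$
which is nonempty in every dimension.

In this example the coarse mesh size may be almost $\sqrt h$. The coarse dispersion error is then close to the square root of the fine one. So the fine mesh is needed for accuracy, and the concern raised in [1] does not apply. There is also no conflict with the degeneration proved in [4, Theorem 6], where the spatial mesh is kept fixed.

## 6. Summary and discussion

We have shown that two-level PFASST with one LU sweep and an accurately solved Galerkin coarse level converges for wave equations, independently of the fine mesh, when the coarse CFL number is large enough. Modulo the coarse space, the iteration is a perturbation of the nilpotent stiff limit identified in [4]. The size $\delta$ of the perturbation compares the dispersion of the coarse mesh with the damping of the Radau method. For $p<M$, this determines a critical number $L_*$ of parallel steps, which is sharp for periodic splines. For $p\ge M$, the residual converges uniformly in $L$. In that case, however, the coarse dispersion error is already of higher order than the temporal error. The useful regime is that of Corollary 1, where the order in time exceeds the order in space.

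The results have several limits.

- They need an implicit step that is large compared with the coarse mesh size. They say nothing about $\Delta t\approx h$.
- They rely on the damping in (1), and so do not cover Gauss or Lobatto IIIA nodes.
- They do not cover a single coarse sweep, coarsening in the nodes, or non-Galerkin coarse operators. See [18] for a discussion of transfer operators for PFASST with finite elements.
- Assumption (A) requires all slowly varying modes to be well approximated on the coarse level. This excludes centered differences with spurious zero eigenvalues, such as the advection test in [4].
- The lower bound is a worst-case statement for one model problem.
- We have not computed the constants or run numerical experiments, so the statements on speedup are asymptotic.

The most relevant next question is how far the coarse collocation solve can be simplified before its own phase error lowers $L_*$.
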